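# The Price of a Behaviour Policy: Minimax Rates for Off-Policy Value Learning Beyond Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Behaviour policies for off-policy reinforcement learning are usually designed and judged by the variance of importance-weighted returns. In this paper we determine what a behaviour policy costs when those returns are used to learn a critic, assuming realizability but neither Bellman completeness nor state coverage. Let $\psi(w)$ be the probability that the discounted importance weight of an episode ever reaches $w$, and let $\varepsilon(k)$ be the on-policy learning rate of the critic class. We give an estimator whose error from $n$ episodes is at most $\sup_{w\ge1}w\psi(w)\varepsilon(n\psi(w))$, up to logarithmic factors and at any horizon. We prove a matching lower bound for every discounted pair of policies and every convex nonparametric class. It follows that finite variance is the wrong criterion: a class with on-policy rate $n^{-a}$ keeps that rate whenever the peak weight has a finite moment of order $1/(1-a)$. Bootstrapping is necessary for this, and learning from returns alone can nearly square the sample complexity.

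## 1 Introduction

Off-policy reinforcement learning (RL) learns about a target policy $\pi$ from data collected by a behaviour policy $\mu$. The mismatch is corrected with products of importance sampling (IS) ratios (Precup, Sutton, and Singh 2000), whose variance can grow exponentially along an episode. Practical algorithms therefore truncate the products and rely on a learnt critic for the rest of the return (Munos et al. 2016; Espeholt et al. 2018).

The mismatch can also be a choice. In behaviour policy optimization (BPO), Goodall, Hamel-De le Court, and Belardinelli (2025) design $\mu$ to lower the variance of return estimates, and train a critic on truncated, bootstrapped returns. Their variance analysis concerns untruncated returns and an exact critic, so it leaves open how the choice of $\mu$ affects learning. How many episodes does a given behaviour policy need to learn the critic? Is variance what decides this?

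**Contributions.** We show that the best achievable error is governed by

$$
\Phi_n:=\sup_{w\ge 1}\; w\,\psi(w)\;\varepsilon\big(n\,\psi(w)\big). \tag{1}
$$

The policies enter only through the weight tail $\psi$, and the critic class enters only through its on-policy rate $\varepsilon$. Episodes whose weight reaches $w$ carry about $w\psi(w)$ of the target policy's discounted mass, and about $n\psi(w)$ of them are observed. Formula (1) charges that mass the on-policy error for that many episodes.

- Theorem 1 attains (1), up to $\log^3 n$, for every function class, state space and action space. One-step ratios are bounded, but their products are unrestricted.
- Theorem 2 gives a matching lower bound for each fixed pair of policies. Consequently, richer critic classes tolerate heavier weight tails at no loss of rate (Corollary 1).
- Theorem 3 shows that estimators which see only initial states and returns are polynomially worse.

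For behaviour policy design, the Rényi divergence of order $2$ in the usual effective sample size can be replaced by the divergence of order $1/(1-a)$, where $n^{-a}$ is the on-policy rate (Corollary 2).

## 2 Related Work

**Behaviour policies and truncated returns.** Hanna et al. (2017), Liu and Zhang (2024), Liu, Chen, and Zhang (2025) and Goodall et al. (2025) design behaviour policies by minimizing variance. Metelli et al. (2018) control policy mismatch with the Rényi divergence of order 2. For a single mean, it is known that the tail of the weights matters more than their variance (Ionides 2008; Chatterjee and Diaconis 2018). Using a value estimate when the weight is large is the idea behind the SWITCH estimator (Wang, Agarwal, and Dudík 2017), trajectory-aware traces (Daley et al. 2023) and BPO's trajectory-level truncation. We apply this idea at every scale of the weight.

**Learning under realizability.** Realizability and concentrability do not suffice for sample-efficient offline RL (Foster et al. 2022), or for evaluation from trajectories (Jia et al. 2024). Positive results use stronger coverage (Xie and Jiang 2021), partial Bellman completeness (Zanette 2023), occupancy ratios (van der Laan and Kallus 2026), or coverage parameters tied to the function class (Amortila et al. 2026; Li and Jiang 2026). Like Li and Jiang, we propagate errors on the sample itself. These conditions are incomparable with ours. To our knowledge, no earlier result gives the minimax error as a function of both the policies and the class. Cheikhi and Russo (2023) quantify the benefit of bootstrapping in the tabular on-policy setting, where it improves the asymptotic variance. Here it changes the exponent.

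**Covariate shift and hypothesis selection.** In supervised learning, the cost of distribution shift is known to depend on both the shift and the class (Kpotufe and Martinet 2021; Ma, Pathak, and Wainwright 2023). Labels there remain unbiased, while bootstrapped labels inherit the errors of later estimates. To control this we adapt an idea of Bousquet, Kane, and Moran (2019), who used duality and an output outside the class to improve the approximation factor of the minimum-distance estimator (Yatracos 1985).

## 3 Background

### 3.1 Preliminaries for RL

We consider a Markov decision process (MDP) with initial distribution $p_0$ and discount factor $\gamma\in(0,1]$. The pair $(R_{t+1},S_{t+1})$ is drawn given $(S_t,A_t)$, and termination is modelled by an absorbing state. The value of the target policy is $v_\pi(s):=\mathbb E_\pi[\sum_t\gamma^tR_{t+1}\mid S_0=s]$.

The critic sees a feature $x(s)\in\mathcal X$, which may be the state itself. It belongs to a class $\mathcal G$ of functions $\mathcal X\to[-1,1]$, satisfying the usual measurability conditions. The error of an estimate $\hat v$ is

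$$
\operatorname{err}(\hat v):=\mathbb E_{S_0\sim p_0}\big|\hat v(S_0)-v_\pi(S_0)\big|.
$$

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Off-policy Corrections in RL

We observe $n$ independent episodes from a policy $\mu$ that covers $\pi$, together with the ratios $\rho_t:=\pi(A_t|S_t)/\mu(A_t|S_t)$. The discounted weight and its tail are

$$
W_t:=\gamma^t\rho_0\cdots\rho_{t-1},\qquad \psi(w):=\mathbb P_\mu(W_t\ge w\text{ for some }t).
$$

Since $W_t$ is a non-negative supermartingale with $W_0=1$, we have $\psi(1)=1$ and $\psi(w)\le1/w$.

**Assumption 1.** For some $\bar\rho,B\ge1$:

1. $v_\pi=g^*\circ x$ for some $g^*\in\mathcal G$;
2. $\rho_t\le\bar\rho$;
3. $|R_{t+1}|\le B$, and $\mathbb E_\pi[\sum_t\gamma^t|R_{t+1}|\mid S_0=s]\le B$ for all $s$.

When rewards and values lie in $[0,1]$, we can take $B=1$ at any horizon.

**Example.** Suppose there are two actions, $\pi$ always takes action 1, and $\mu$ takes it with probability $\gamma^m$, where $m>1$. Then $W_t=\gamma^{-(m-1)t}$ with probability $\gamma^{mt}$, and $W_t=0$ otherwise. Hence $\psi(w)\asymp w^{-m/(m-1)}$, and $\mathbb E_\mu W_t^2$ grows exponentially once $m>2$. For $\gamma=0.99$, keeping the variance bounded allows $\mu$ to deviate on 2% of steps. We will see that a Lipschitz critic with ten features keeps its on-policy rate up to $m=12$, which is 11% of steps.

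### 3.3 On-policy Rates

The class $\mathcal G$ *shatters* $x_1,\dots,x_k$ at scale $h$ if there are numbers $b(x_i)$ such that, for every $\sigma\in\{\pm1\}^k$, some $g\in\mathcal G$ has $\sigma_i(g(x_i)-b(x_i))\ge h$ for all $i$. The fat-shattering dimension $\operatorname{fat}(h)$ is the supremum of such $k$. With $d(h):=\max\{1,\operatorname{fat}(h)\}$, define

$$
\varepsilon(k):=\sup_{0<h\le1}\min\Big\{h,\sqrt{d(h)/k}\Big\},\qquad\varepsilon(0):=1.
$$

If $\mu=\pi$ then $\Phi_n=\varepsilon(n)$. If $d(h)\asymp h^{-r}$ then $\varepsilon(k)\asymp k^{-1/(2+r)}$ for $k\ge1$, the familiar nonparametric rate. This holds for Lipschitz functions on $[0,1]^r$. It also holds, with $r=2$, for norm-bounded linear critics in an infinite-dimensional Hilbert space.

**Lemma 1.** *(a) $\varepsilon(k)$ is non-increasing, $\sqrt k\,\varepsilon(k)$ is non-decreasing, and $\min\{1,k^{-1/2}\}\le\varepsilon(k)\le1$.*

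*(b) The restriction of $\mathcal G$ to any $k\ge1$ points has a sup-norm cover in $[-1,1]^k$ of radius $8\varepsilon(k)$ and log-cardinality at most $Ck\,\varepsilon(k)^2\log^2(2k)$.*

## 4 Bootstrapping at Weight Levels

In this section we introduce our estimator, bound its error, and show that the bound cannot be substantially improved.

**Level returns.** We bootstrap each time the weight first reaches a power of two. Let $\tau_j:=\inf\{t:W_t\ge2^j\}$, so that $\tau_0=0$. Let $I_j$ be the set of episodes with $\tau_j<\infty$. Given an estimate $z_{j+1}$ of $v_\pi(S_{\tau_{j+1}})$, the level-$j$ return of an episode in $I_j$ is

$$
y_j:=\frac1{W_{\tau_j}}\Big(\sum_{\tau_j\le t<\tau_{j+1}}W_t\rho_tR_{t+1}+W_{\tau_{j+1}}z_{j+1}\Big). \tag{2}
$$

Terms evaluated at an infinite stopping time are zero.

Setting $z_j=y_j$ at every level recovers per-decision IS, in which noise from rare episodes is magnified on its way down to level 0. We instead remove noise at each level by pooling episodes through $\mathcal G$. There are about $\log_2 n$ levels, so a fitting step that multiplied the inherited error by a fixed constant greater than one would lose a power of $n$. The next lemma brings that factor arbitrarily close to one.

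Fix a finite set $I$ and weights $a_i>0$, and write $\|u\|:=\sum_ia_i|u_i|$ and $\langle\chi,u\rangle:=\sum_ia_i\chi_iu_i$. Let $\mathcal N\subset[-1,1]^I$ be finite and let $M>4$ be even. A tuple $(g^1,\dots,g^M)\in\mathcal N^M$ defines $M$ sign vectors. We set $\chi^l_i=+1$ if $g^l_i$ is in the lower half of $g^1_i,\dots,g^M_i$, breaking ties by index, and $\chi^l_i=-1$ otherwise. Let $\mathcal C$ be the set of all these vectors, so that $|\mathcal C|\le M|\mathcal N|^M$.

**Lemma 2 (Denoising).** *For every $y\in\mathbb R^I$ there is $z\in[-1,1]^I$ such that*

$$
\Big(1-\frac2{\sqrt M}\Big)\|z-g\|\le\max_{\chi\in\mathcal C}\,\langle\chi,y-g\rangle\qquad\text{for all }g\in\mathcal N. \tag{3}
$$

The proof can be found in Appendix A.1. On the right of (3), inherited errors in $y$ count at most once, while independent noise averages out.

> **Algorithm 1: Level bootstrapping**
>
> 1. Set $J=\lceil\log_2n\rceil$ and $M=16J^2$. Set $z_J=0$ for every episode in $I_J$.
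> 2. For $j=J-1,\dots,0$, skipping empty $I_j$:
>    - Compute the returns $y_j$ by (2).
>    - Let $\mathcal N$ be the cover of Lemma 1(b) on the points $x(S_{\tau_j})$ of the episodes in $I_j$.
>    - Choose $z_j$ satisfying (3), with weights $W_{\tau_j}$.
> 3. Choose $\hat g\in\mathcal G$ minimizing the average of $|\hat g(x(S_0))-z_0|$ over episodes, to within $1/n$. Return $\hat v=\hat g\circ x$.

**Theorem 1 (Upper bound).** *Under Assumption 1, for every class $\mathcal G$ and $n\ge2$, Algorithm 1 satisfies*

$$
\mathbb E\operatorname{err}(\hat v)\le C\bar\rho B\,\Phi_n\log^3n.
$$

The proof can be found in Appendix A.3. The algorithm does not need to know $\psi$, $\bar\rho$ or $B$.

**Optimality for each behaviour policy.** Fix any *base system*, consisting of dynamics, $p_0$, $\pi$, $\mu$ and $\gamma<1$. An *extension* adds a component to the state that affects neither the policies nor the base dynamics. It also specifies a feature map and rewards in $[-4,4]$ for which $v_\pi$ is realizable in $\mathcal G$. All extensions have the same law of $(\rho_t)_{t\ge0}$. If the policies do not depend on the state, every realizable MDP with such rewards is an extension of a one-state base.

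Let $\mathcal R_n$ be the minimax expected error over extensions, and put

$$
L:=\Big\lceil\frac{\log 4n}{\log(1/\gamma)}\Big\rceil,\qquad \Lambda:=\big\lceil(L+1)\log(e^2n)\big\rceil+2=O\Big(\frac{\log^2n}{1-\gamma}\Big).
$$

**Theorem 2 (Lower bound).** *Let $n\ge8$, and let $\mathcal G$ be convex with $\operatorname{fat}(h_0)\ge\Lambda$ for some $h_0\in(0,1]$. For every base system,*

$$
\mathcal R_n\ge\tfrac1{22}\min\big\{h_0,(2\Lambda)^{-1/2}\big\}\,\Phi_n.
$$

*This holds even if the estimator knows the transition kernel and the feature map.*

The proof can be found in Appendix A.4. Call $\mathcal G$ *nonparametric* if $\operatorname{fat}(h)$ grows at least like some positive power of $1/h$. For each convex nonparametric class, Theorems 1 and 2 determine $\mathcal R_n$ up to a factor polynomial in $\log n$, $\bar\rho$ and $1/(1-\gamma)$. Any exponential dependence on the horizon is therefore captured by (1).

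**Corollary 1 (Phase transition).** *Fix a base system with bounded ratios and $\psi(w)\asymp w^{-\kappa}$, where $\kappa>1$. Let $\mathcal G$ be convex with $d(h)\asymp h^{-r}$, where $r>0$. Up to logarithmic factors,*

$$
\mathcal R_n\asymp n^{-1/(2+r)}+n^{-(1-1/\kappa)}.
$$

*In particular, the on-policy rate is attainable if and only if $\kappa\ge(2+r)/(1+r)$.*

Indeed, the expression in (1) is comparable to a power of $w$ on $[1,n^{1/\kappa}]$, and to $w^{1-\kappa}$ beyond. The two terms are its values at the endpoints of that interval. The critical index is $4/3$ for norm-bounded linear critics, and tends to 1 as $r$ grows.

**The need to bootstrap.** Call an estimator *return-based* if it sees the initial state and all actions, ratios and rewards, but no later states. This includes regression on IS returns with any truncation or normalization.

**Theorem 3 (Separation).** *Take the policies of the Example, and let $\mathcal G$ be the 1-Lipschitz functions $([0,1]^r,\|\cdot\|_\infty)\to[-1,1]$. Every return-based estimator has, on some extension,*

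$$
\mathbb E\operatorname{err}(\hat v)\ge\tfrac{\gamma}{16}(2n)^{-1/(m+r)}.
$$

The proof can be found in Appendix A.5. To reach error $\delta$, return-based estimators need order $\delta^{-(m+r)}$ episodes. They lose the on-policy rate as soon as $m>2$, which is where the variance explodes. Algorithm 1 needs only $\delta^{-m}+\delta^{-(2+r)}$ episodes, up to logarithms. For $r=10$ and $m=12$, this is $\delta^{-12}$ against $\delta^{-22}$.

## 5 Implementation

### 5.1 Lipschitz Critics

For a general class, (3) is a very large linear program. For Lipschitz critics it can be replaced by state aggregation that becomes coarser at higher levels. At level $j$, split $[0,1]^r$ into $\lceil|I_j|^{1/(2+r)}\rceil^r$ equal cubes, and let $z_j$ be the $W_{\tau_j}$-weighted average of $y_j$ within each cube. Output the level-0 averages clipped to $[-1,1]$, with value zero on empty cubes. This takes one pass over the episodes and $O(rn\log n)$ further arithmetic and table operations.

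**Theorem 4.** *For the class of Theorem 3, under Assumption 1, this estimator satisfies $\mathbb E\operatorname{err}(\hat v)\le C_r\bar\rho B\,\Phi_n\log n$ for $n\ge2$, where $C_r$ depends only on $r$.*

The proof can be found in Appendix A.6.

### 5.2 Behaviour Policy

Write $D_\kappa(P\|Q):=\frac1{\kappa-1}\log\mathbb E_Q[(dP/dQ)^\kappa]$ for the Rényi divergence.

**Corollary 2.** *Suppose $\varepsilon(k)\le Ak^{-a}$ for all $k>0$, where $0<a\le1/2$. Let $\kappa=1/(1-a)$.*

1. *If episodes have bounded length and laws $P_\pi,P_\mu$, then $\Phi_n\le A\big(n\,e^{-D_\kappa(P_\pi\|P_\mu)}\big)^{-a}$.*
2. *If $D_\kappa(\pi(\cdot|s)\|\mu(\cdot|s))\le a^{-1}\log(1/\gamma)$ at every state, then $\Phi_n\le An^{-a}$.*

The proof can be found in Appendix A.7. For $a=1/2$, part 1 is the usual effective sample size. As $a\to0$, the divergence tends to the Kullback–Leibler divergence. Part 2 gives a per-state budget that can be spent on exploration, data reuse or variance reduction without changing the critic's rate. For $a=1/(2+r)$ the constant $a^{-1}$ cannot be increased, by the Example and Corollary 1.

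## 6 Conclusion

We have characterized the cost of learning a critic off-policy through the tail of the importance weights and the on-policy rate of the class. Variance limits return-based learning, but bootstrapping can keep the on-policy rate well beyond that limit.

The characterization is worst-case over rewards and extensions. It is compatible with gains from tailoring $\mu$ to a known reward, as BPO does, or from extra structure such as Bellman completeness. Directions for future work include efficient denoisers for general classes, unknown behaviour policies, and control.

## References

- Alon, N.; Ben-David, S.; Cesa-Bianchi, N.; and Haussler, D. 1997. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*.
- Amortila, P.; Huang, A.; Krishnamurthy, A.; and Jiang, N. 2026. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Anthony, M.; and Bartlett, P. 1999. *Neural Network Learning: Theoretical Foundations*.
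- Bousquet, O.; Kane, D.; and Moran, S. 2019. The optimal approximation factor in density estimation. *COLT*.
- Chatterjee, S.; and Diaconis, P. 2018. The sample size required in importance sampling. *Ann. Appl. Probab.*
- Cheikhi, D.; and Russo, D. 2023. On the statistical benefits of temporal difference learning. *ICML*.
- Daley, B.; White, M.; Amato, C.; and Machado, M. 2023. Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*.
- Espeholt, L.; et al. 2018. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*.
- Foster, D.; Krishnamurthy, A.; Simchi-Levi, D.; and Xu, Y. 2022. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Goodall, A. W.; Hamel-De le Court, E.; and Belardinelli, F. 2025. Behaviour policy optimization: Provably lower variance return estimates for off-policy reinforcement learning. arXiv:2511.10843.
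- Hanna, J.; Thomas, P.; Stone, P.; and Niekum, S. 2017. Data-efficient policy evaluation through behavior policy search. *ICML*.
- Ionides, E. 2008. Truncated importance sampling. *J. Comput. Graph. Statist.*
- Jia, Z.; Rakhlin, A.; Sekhari, A.; and Wei, C.-Y. 2024. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Kpotufe, S.; and Martinet, G. 2021. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*
- Li, X.; and Jiang, N. 2026. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu, S.; Chen, C.; and Zhang, S. 2025. Doubly optimal policy evaluation for reinforcement learning. *ICLR*.
- Liu, S.; and Zhang, S. 2024. Efficient policy evaluation with offline data informed behavior policy design. *ICML*.
- Ma, C.; Pathak, R.; and Wainwright, M. 2023. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*
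- Metelli, A.; Papini, M.; Faccio, F.; and Restelli, M. 2018. Policy optimization via importance sampling. *NeurIPS*.
- Munos, R.; Stepleton, T.; Harutyunyan, A.; and Bellemare, M. 2016. Safe and efficient off-policy reinforcement learning. *NeurIPS*.
- Precup, D.; Sutton, R.; and Singh, S. 2000. Eligibility traces for off-policy policy evaluation. *ICML*.
- van der Laan, L.; and Kallus, N. 2026. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- Vershynin, R. 2018. *High-Dimensional Probability*.
- Wang, Y.-X.; Agarwal, A.; and Dudík, M. 2017. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Xie, T.; and Jiang, N. 2021. Batch value-function approximation with only realizability. *ICML*.
- Yatracos, Y. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- Zanette, A. 2023. When is realizability sufficient for off-policy reinforcement learning? *ICML*.

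## A Technical Proofs

### A.1 Preliminary Lemmas

**Proof of Lemma 1.** Part (a) follows from the definition, taking $h=1$ for the lower bound.

For (b) we use the following result (Alon et al. 1997; Anthony and Bartlett 1999, Theorem 12.8). For $0<h\le1$, the restriction of $\mathcal G$ to any $k$ points has a sup-norm cover of radius $4h$ and log-cardinality at most $Cd(h)\log^2(2k/h)$.

If $\varepsilon(k)=1$, a single vector is a cover. Otherwise take $h=\min\{1,2\varepsilon(k)\}$. Since $h>\varepsilon(k)$, the definition of $\varepsilon$ forces $d(h)\le k\varepsilon(k)^2$. Also $h\ge k^{-1/2}$, which gives the claim. ∎

**Proof of Lemma 2.** Let $\theta=1-2/\sqrt M$ and $\Delta(g)=\max_{\chi\in\mathcal C}\langle\chi,y-g\rangle$. For a distribution $\lambda$ on $\mathcal N$, the function $\mathbb E_{g\sim\lambda}[\theta\|z-g\|-\Delta(g)]$ is convex and continuous in $z$, and linear in $\lambda$. By the minimax theorem, it suffices to find for each $\lambda$ some $z\in[-1,1]^I$ that makes it non-positive.

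Let $F_i$ be the distribution function of $g_i$ under $\lambda$, and let $z_i$ be a median. Then

$$
\mathbb E_\lambda\|z-g\|=\sum_ia_i\int\min\{F_i(u),1-F_i(u)\}\,du.
$$

Draw $g^1,\dots,g^M$ independently from $\lambda$, with sign vectors $\chi^l$ and empirical distribution functions $\hat F_i$. Because $\sum_l\chi^l=0$, the vector $y$ cancels:

$$
\frac1M\sum_l\Delta(g^l)\ge-\frac1M\sum_l\langle\chi^l,g^l\rangle=\sum_ia_i\int\min\{\hat F_i(u),1-\hat F_i(u)\}\,du.
$$

For the equality, the sum of the upper half of a sample minus the sum of its lower half is its total absolute deviation from a median.

The left side has mean $\mathbb E_\lambda\Delta(g)$. It therefore remains to show that

$$
\mathbb E\min\{\hat F,1-\hat F\}\ge\theta\min\{F,1-F\}\qquad\text{when }M\hat F\sim\operatorname{Bin}(M,F).
$$

By symmetry take $F\le1/2$. Since $\min\{\hat F,1-\hat F\}=\hat F-(2\hat F-1)_+$, we need $\mathbb E(2\hat F-1)_+\le2F/\sqrt M$.

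- If $F\le1/4$, then $(2\hat F-1)_+\le2(\hat F-F-\frac14)_+\le2(\hat F-F)^2$, which has mean at most $2F/M$.
- If $F\ge1/4$, then $\mathbb E(2\hat F-1)_+\le\mathbb E|\hat F-F|\le1/(2\sqrt M)\le2F/\sqrt M$. ∎

### A.2 Auxiliary Lemmas

Let $\mathcal F_t$ be the history of an episode up to $S_t$. For an episode in $I_j$, define its level-$j$ noise by

$$
\xi:=\sum_{\tau_j\le t<\tau_{j+1}}W_t\rho_tR_{t+1}+W_{\tau_{j+1}}v_\pi(S_{\tau_{j+1}})-W_{\tau_j}v_\pi(S_{\tau_j}).
$$

Note that $W_{\tau_j}\le\bar\rho2^j$, and that $W_t<2^{j+1}$ for $t<\tau_{j+1}$.

**Lemma 3 (Noise at one level).** *Condition on every episode up to its time $\tau_j$, and let $K=|I_j|\ge1$. The variables $\xi_i$, $i\in I_j$, are independent and centred, with $\mathbb E\xi_i^2\le C(\bar\rho B2^j)^2$. For any non-empty $\mathcal C\subseteq\{\pm1\}^{I_j}$ determined by the conditioning,*

$$
\mathbb E\max_{\chi\in\mathcal C}\Big|\sum_i\chi_i\xi_i\Big|\le C\bar\rho B2^j\sqrt{K\log(2|\mathcal C|)}.
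$$

*Proof.* Independence holds because each episode is stopped using only its own history.

*Tails.* Let $\alpha_t=\mathbf 1\{\tau_j\le t<\tau_{j+1}\}W_t\rho_t|R_{t+1}|$, $U=\sum_t\alpha_t$ and $c=2^{j+2}\bar\rho B$. Then $\alpha_t$ is $\mathcal F_{t+1}$-measurable and at most $c/2$. On $\{\tau_j\le t\}$, a change of measure and Assumption 1 give

$$
\mathbb E\Big[\sum_{s\ge t}\alpha_s\,\Big|\,\mathcal F_t\Big]\le\mathbf 1\{t<\tau_{j+1}\}W_tB\le c/2.
$$

Hence $\mathbb E[\sum_{s\ge t}\alpha_s\mid\mathcal F_{t+1}]\le c$ on that event. As in Khas'minskii's lemma, we bound $U^p$ by $p!\sum_{t_1\le\dots\le t_p}\alpha_{t_1}\cdots\alpha_{t_p}$ and sum out the last index repeatedly. This gives $\mathbb E[U^p\mid\mathcal F_{\tau_j}]\le p!\,c^p$. Since $|\xi|\le U+c$,

$$
\mathbb E\big[e^{|\xi|/(2c)}\mid\mathcal F_{\tau_j}\big]\le2\sqrt e. \tag{4}
$$

This implies the second-moment bound.

*Mean.* By the Bellman equation, $Y_t=\sum_{s<t}W_s\rho_sR_{s+1}+W_tv_\pi(S_t)$ is a martingale under $\mu$. So $Y_{(\tau_j+k)\wedge\tau_{j+1}}-Y_{\tau_j}$ is conditionally centred for every $k$. It converges to $\xi$ in conditional $L^1$ as $k\to\infty$. The rewards and the term at $\tau_{j+1}$ converge by domination. The remaining term is at most $W_{\tau_j+k}|v_\pi(S_{\tau_j+k})|$, whose conditional mean is at most $W_{\tau_j}$ times a tail of the convergent series in Assumption 1.

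*Maximum.* A centred variable satisfying (4) has $\mathbb Ee^{\lambda\xi}\le e^{C\lambda^2c^2}$ for $|\lambda|\le1/(Cc)$ (Vershynin 2018, Proposition 2.7.1). Let $\ell=\log(2|\mathcal C|)$. For such $\lambda>0$, the expected maximum is at most $\ell/\lambda+CK\lambda c^2$. Since $|\mathcal C|\le2^K$ we have $\ell\le2K$, so we may take $\lambda=\sqrt{\ell/(2K)}/(Cc)$. ∎

The next two lemmas are standard, and we include their proofs for completeness.

**Lemma 4.** *Let $\mathcal H$ be a class of $[-1,1]$-valued functions that has, on any $n$ points, a sup-norm cover in $[-1,1]^n$ of radius $\eta$ and log-cardinality at most $\ell$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. For any fixed $[-1,1]$-valued $g^*$,*

$$
\mathbb E\sup_{g\in\mathcal H}\big(P|g-g^*|-3P_n|g-g^*|\big)\le6\eta+8\ell/n.
$$

*Proof.* Write $f=|g-g^*|\in[0,2]$, and let $P_n'$ be an independent copy of $P_n$. We have $P_n'f-3P_nf=2(P_n'-P_n)f-(P_n'+P_n)f$. By Jensen's inequality and symmetrization with independent signs $\sigma_i$, the quantity to be bounded is at most

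$$
2\,\mathbb E\sup_f\frac1n\sum_i(2\sigma_i-1)f(X_i).
$$

Passing to the cover changes the supremum by at most $3\eta$. For $f\in[0,2]$ we have $\mathbb Ee^{(2\sigma-1)f/4}\le e^{f^2/8-f/4}\le1$. The expected maximum over the cover is therefore at most $4\ell/n$. ∎

**Lemma 5.** *If a convex class shatters $x_1,\dots,x_k$ at scale $h$ with witness $b$, its restriction to these points contains $b+[-h,h]^k$.*

*Proof.* Take the convex hull of the $2^k$ shattering vectors. If a point $y$ of the cube lay outside it, some $u$ would satisfy $u\cdot(y-b)>u\cdot(g-b)$ for every $g$ in the hull. The left side is at most $h\|u\|_1$. The shattering vector with the signs of $u$ makes the right side at least $h\|u\|_1$, a contradiction. ∎

### A.3 Proof of Theorem 1

**Theorem 1 (restated).** *Under Assumption 1, $\mathbb E\operatorname{err}(\hat v)\le C\bar\rho B\,\Phi_n\log^3n$.*

*Proof.* Let $K_j=|I_j|$, and let $v_j$ be the vector of true values $v_\pi(S_{\tau_j})$ on $I_j$. Write $\|\cdot\|_j$ and $\langle\cdot,\cdot\rangle_j$ for the norm and pairing with weights $W_{\tau_j}$, and $\mathcal C_j$ for the sign vectors used at level $j$. Define

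$$
E_j:=\|z_j-v_j\|_j,\qquad\Xi_j:=\max_{\chi\in\mathcal C_j}\Big|\sum_{i\in I_j}\chi_i\xi_i\Big|.
$$

Both are zero if $I_j$ is empty.

*One level.* By (2), each episode in $I_j$ satisfies

$$
W_{\tau_j}(y_j-v_j)=\xi+W_{\tau_{j+1}}(z_{j+1}-v_{j+1}). \tag{5}
$$

Hence $\langle\chi,y_j-v_j\rangle_j\le\Xi_j+E_{j+1}$ for all $\chi\in\mathcal C_j$. This inequality holds pathwise, so the dependence between $z_{j+1}$ and the noise causes no difficulty.

By realizability, some $g$ in the cover has $\|g-v_j\|_j\le8\bar\rho2^jK_j\varepsilon(K_j)$. We apply (3) to this $g$, where $\theta:=1-2/\sqrt M=1-1/(2J)$. Two uses of the triangle inequality give

$$
E_j\le\theta^{-1}\big(E_{j+1}+\Xi_j+16\bar\rho2^jK_j\varepsilon(K_j)\big).
$$

Since $\theta^J\ge1/2$,

$$
E_0\le2E_J+2\sum_{j<J}\big(\Xi_j+16\bar\rho2^jK_j\varepsilon(K_j)\big). \tag{6}
$$

*Expectations.* The set $\mathcal C_j$ depends only on the episodes up to their times $\tau_j$. For $K_j\ge1$, Lemma 1 gives $K_j\varepsilon(K_j)^2\ge1$ and

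$$
\log(2|\mathcal C_j|)\le\log(2M)+M\log|\mathcal N|\le CK_j\varepsilon(K_j)^2\log^4n.
$$

By Lemma 3,

$$
\mathbb E\,\Xi_j\le C\bar\rho B\,2^j\,\mathbb E[K_j\varepsilon(K_j)]\log^2n.
$$

Let $k_j=\mathbb EK_j=n\psi(2^j)$. Since $\varepsilon(k)$ is non-increasing and $k\varepsilon(k)$ is non-decreasing, $K_j\varepsilon(K_j)\le(K_j+k_j)\varepsilon(k_j)$. Thus

$$
2^j\,\mathbb E[K_j\varepsilon(K_j)]\le2\cdot2^jk_j\varepsilon(k_j)\le2n\Phi_n. \tag{7}
$$

At the top level, $k_J\le n2^{-J}\le1$, so $\varepsilon(k_J)=1$ and $\mathbb EE_J\le\bar\rho2^Jk_J\le\bar\rho n\Phi_n$. Substituting in (6) gives

$$
\mathbb EE_0\le C\bar\rho B\,n\Phi_n\log^3n.
$$

*Generalization.* At level 0 all weights equal one. Let $P_n$ be the empirical measure of the initial features. Since $g^*\in\mathcal G$, the last step of the algorithm gives $P_n|\hat g-g^*|\le(2E_0+1)/n$. Lemmas 1 and 4 yield

$$
\mathbb E\operatorname{err}(\hat v)\le\frac{6\,\mathbb EE_0+3}n+C\varepsilon(n)\log^2n.
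$$

Finally, $1/n\le\varepsilon(n)\le\Phi_n$. ∎

**Remark 1.** For $\gamma<1$, episodes may be cut after $H$ steps, treating levels not yet reached as never reached. This adds one term of size at most $W_H$ per episode to (5). Since $\mathbb E_\mu W_H=\gamma^H$, the bound increases by $O(\gamma^H)$.

### A.4 Proof of Theorem 2

**Theorem 2 (restated).** *If $n\ge8$ and $\mathcal G$ is convex with $\operatorname{fat}(h_0)\ge\Lambda$, then $\mathcal R_n\ge\frac1{22}\min\{h_0,(2\Lambda)^{-1/2}\}\Phi_n$.*

*Proof.* Since $\Phi_n\ge n^{-1/2}$, it suffices to consider $w$ with $w\psi(w)\ge1/(2n)$. Fix such a $w$ and write $\psi=\psi(w)$. We first prove that

$$
\mathcal R_n\ge\frac{hw\psi}{8e}\quad\text{whenever }h\in(0,1],\ N\in\mathbb N,\ \operatorname{fat}(h)\ge N\Lambda,\ h^2n\psi\le N. \tag{8}
$$

We hide $N$ bits in rewards that are paid when the weight reaches $w$. The main task is to make all earlier values realizable with only $\Lambda$ features per bit.

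*Value of reaching the level.* Let $\tau=\inf\{t:W_t\ge w\}$, which is a stopping time of the base history. For $t\le\tau$, set

$$
u_t:=\mathbb E_\pi\big[\gamma^{\tau-t}\mathbf 1\{\tau\le L\}\mid\mathcal F_t\big]\in[0,1].
$$

Then $u_t=\gamma\mathbb E_\pi[u_{t+1}\mid\mathcal F_t]$ for $t<\tau$. By a change of measure,

$$
\mathbb Eu_0\ge\mathbb E_\mu[W_\tau\mathbf 1\{\tau<\infty\}]-\gamma^L\ge w\psi-\tfrac1{4n}\ge w\psi/2.
$$

Let $T$ be the first time at which $t=\tau$ or $u_t<1/n$. Then $T\le L$, because $u_L=0$ on $\{\tau>L\}$.

*Rounding.* Let $\Gamma=\{0\}\cup\{e^{-l/(L+1)}:0\le l\le\Lambda-2\}$. It has $\Lambda$ points, and its smallest positive point is at most $1/(e^2n)$. For $y\in[0,1]$, let $\operatorname{rd}(y)$ be an unbiased random rounding of $y$ to its neighbours in $\Gamma$, using fresh randomness. Define labels by

$$
\ell_0=\operatorname{rd}(u_0/e),\qquad\ell_{t+1}=\operatorname{rd}(\ell_tu_{t+1}/u_t)\ \ (t<T),\qquad\ell_t=0\ \ (t>T).
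$$

We claim that the argument of $\operatorname{rd}$ at time $t\le T$ is within a factor $e^{t/(L+1)}$ of $u_t/e$. This holds at $t=0$. If it holds at $t<T$, the argument lies in $[1/(e^2n),1]$. Rounding then changes it by a factor of at most $e^{1/(L+1)}$, so the claim holds at $t+1$.

The labels are therefore well defined, and they satisfy

$$
\ell_t=\gamma\,\mathbb E_\pi[\ell_{t+1}\mid\mathcal F_t,\ell_t]\ \ (t<T),\qquad\mathbb E\ell_0\ge\frac{w\psi}{2e}. \tag{9}
$$

If $T\ne\tau$, the last argument is below $1/n$, so $\ell_T\le e/n$. Hence

$$
\mathbb E_\mu\ell_T^2\le\psi+e^2/n^2. \tag{10}
$$

*The extensions.* Index $N\Lambda$ shattered points as $x_{i,\ell}$, with $i\le N$ and $\ell\in\Gamma$, and let $b$ be the witness. Each episode draws a uniform cell $i$, independently of the base system. The extended state records the base history, the cell and the current label. Its feature is $x_t=x_{i,\ell_t}$.

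For $\sigma\in\{0,1\}^N$, the rewards are

$$
R_{t+1}=b(x_t)-\gamma b(x_{t+1})+\mathbf 1\{t=T\}\zeta,
$$

where $\zeta\in\{-2,2\}$ is drawn with fresh randomness and has mean $\sigma_ih\ell_T$. Since $|b|\le1$, we have $|R_{t+1}|\le4$. The $b$ terms telescope, so (9) shows that a state with feature $x_{i,\ell}$ has value

$$
b(x_{i,\ell})+\sigma_ih\ell.
$$

By Lemma 5 this function is realizable. Only the law of $\zeta$ depends on $\sigma$.

*Testing.* We use Assouad's method. Let two sign patterns differ only in coordinate $i$. We have $\mathrm{KL}(\operatorname{Ber}(\frac12+y)\|\operatorname{Ber}(\frac12))\le4y^2$, and here $y=h\ell_T/4$. By (10), the divergence between the two laws of the data is at most

$$
\frac nN\cdot\frac{h^2}4\Big(\psi+\frac{e^2}{n^2}\Big)\le\frac12.
$$

By Pinsker's inequality their total variation distance is at most $1/2$.

Conditionally on cell $i$, the two value functions are at distance $h\,\mathbb E\ell_0$ in $L^1$. The expected errors of any estimator on that cell, under the two patterns, therefore sum to at least $h\,\mathbb E\ell_0/2$. Averaging over $i$ and uniform $\sigma$ gives $\mathcal R_n\ge h\,\mathbb E\ell_0/4$. With (9), this proves (8).

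*Parameters.* Given $h_1\in(0,1]$, let $h_2=\min\{h_0,h_1\}$ and $N=\lfloor\operatorname{fat}(h_2)/\Lambda\rfloor$. Then $N\ge\max\{1,d(h_1)/(2\Lambda)\}$. We may apply (8) with

$$
h=\min\Big\{h_2,\sqrt{\tfrac N{n\psi}}\Big\}\ge\min\big\{h_0,(2\Lambda)^{-1/2}\big\}\cdot\min\Big\{h_1,\sqrt{\tfrac{d(h_1)}{n\psi}}\Big\}.
$$

If $\operatorname{fat}(h_2)$ is infinite, take $N=n$ instead, and the same inequality holds. Taking suprema over $h_1$ and $w$, and using $8e<22$, completes the proof. ∎

### A.5 Proof of Theorem 3

Let $H=\lceil\log(2n)/((m+r)\log(1/\gamma))\rceil$ and $h=\gamma^H/8$. Choose $N\ge(4h)^{-r}\ge\gamma^{-Hr}$ points of $[\frac12,1]^r$ at mutual distance at least $2h$. These are the features of $N$ equally likely initial states.

Fix $\sigma\in\{\pm1\}^N$. From initial state $i$, action 1 enters one of two shared chains, the one with sign $\sigma_i$. Further uses of action 1 move along the chain, and action 1 at time $H$ pays $\sigma_i/8$. All other rewards are zero. After this payment, or after any use of action 0, the process is absorbed.

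Initial state $i$ has value $\sigma_ih$, the chain states at time $t$ have values $\pm\gamma^{H-t}/8$, and the absorbing state has value 0. Give each non-initial state of value $c$ the feature $(\frac18+c,0,\dots,0)$. The values are 1-Lipschitz on the initial features and on the non-initial features. These two groups are at distance at least $1/4$, and all values lie in $[-\frac18,\frac18]$. So the values are 1-Lipschitz on all the features, and McShane's extension followed by clipping gives a member of $\mathcal G$.

A return-based estimator receives no information about $\sigma_i$ unless some episode from state $i$ earns the reward. That event has probability at most

$$
n\gamma^{mH}/N\le n\gamma^{(m+r)H}\le1/2.
$$

For uniform $\sigma$, the expected error at each initial state is therefore at least $h/2\ge\frac\gamma{16}(2n)^{-1/(m+r)}$. ∎

### A.6 Proof of Theorem 4

We use the notation of Appendix A.3. For this class, $\varepsilon(k)$ is comparable to $k^{-1/(2+r)}$ for $k\ge1$, with constants depending on $r$.

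Weighted averaging within cubes does not increase $\|\cdot\|_j$, and it moves each true value by at most $K_j^{-1/(2+r)}$. So (5) gives

$$
E_j\le E_{j+1}+\bar\rho2^jK_j^{1-1/(2+r)}+\sum_{\text{cubes }Q}\Big|\sum_{i\in Q}\xi_i\Big|.
$$

There are at most $2^rK_j^{r/(2+r)}$ cubes. By Lemma 3 and the Cauchy–Schwarz inequality, the last sum has conditional mean at most $C_r\bar\rho B2^jK_j^{1-1/(2+r)}$. Summing over levels with (7), and bounding $\mathbb EE_J$ as before, gives $\mathbb EE_0\le C_r\bar\rho B\,n\Phi_n\log n$.

Clipping does not increase $E_0$, and the level-0 partition is deterministic. We apply Lemma 4 to the $[-1,1]$-valued functions that are constant on its cubes, with $\eta=1/n$ and $\ell\le C_rn^{r/(2+r)}\log n$. This gives the result. ∎

### A.7 Proof of Corollary 2

Since $1-a=1/\kappa$, definition (1) gives

$$
\Phi_n\le An^{-a}\sup_{w\ge1}\big(w^\kappa\psi(w)\big)^{1/\kappa}.
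$$

For part 1, $W_t$ is at most the likelihood-ratio martingale. Doob's maximal inequality gives $w^\kappa\psi(w)\le e^{(\kappa-1)D_\kappa(P_\pi\|P_\mu)}$, and $(\kappa-1)/\kappa=a$.

For part 2, the hypothesis says that $\mathbb E_\mu[(\gamma\rho_t)^\kappa\mid S_t]\le1$. So $W_t^\kappa$ is a non-negative supermartingale starting at one, and $w^\kappa\psi(w)\le1$. ∎
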